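# Topological Interference Management through Conflict Distance: A Logarithmic Threshold for Half the Cake

Claude

*Autonomous unpublished manuscript*

## Abstract

When transmitters know only the topology of a network, every message can get rate 1/2 exactly when the alignment graph has no internal conflict. An internal conflict at distance $\Delta$ limits the symmetric rate to $\Delta/(2\Delta+1)$. This work determines how much rate a given conflict distance guarantees. Among networks with at most $K\ge 2\Delta+1$ messages and conflict distance at least $\Delta$, the smallest symmetric capacity (DoF) is
$$\tfrac12\,(K/\Delta)^{-\Theta(1/\Delta)}.$$
Almost half the cake is therefore guaranteed if and only if $\Delta$ grows faster than $\log K$. The inner bound is linear and the outer bounds allow arbitrary codes. The law holds for wired networks over every finite field, with a constant that depends on the characteristic. It also holds for wireless networks whose unknown interference levels may lie anywhere between the noise floor and the SNR. For non-linear index coding, the threshold is located within a factor $O(\log\log K)$, through a family of networks with capacity exactly $\Delta/(2\Delta+d)$ for any dimension $d$.

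## 1 Introduction

Jafar [1] describes a network with no channel state information at the transmitters (CSIT) through two relations on its messages. Two messages are *aligned* if they interfere at a common destination. A message *conflicts* with each message that interferes with it. Aligned messages should share a signal space, and conflicting messages must not.

If no chain of alignments joins two conflicting messages, everyone gets half the cake. If the shortest such chain has $\Delta$ edges, the symmetric capacity is at most $\Delta/(2\Delta+1)$ [2, 3]. For $\Delta\ge2$ this is the capacity when each alignment set has no cycles or no forks [1, Theorem 4.14].

The matching scheme lets signal spaces slide a little along each alignment edge, so that they have separated by the time a conflict is reached. This suggests that distant conflicts are cheap. We ask to what extent that is true for arbitrary topologies.

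### 1.1 Example

Suppose all internal conflicts have distance at least 1000. If the alignment graph is a tree, every message gets more than $0.4997$. For a general topology with $K$ messages, the results below guarantee a rate of order $K^{-O(1/1000)}$, and some topologies allow no more than $K^{-\Omega(1/1000)}$. To keep the rate near 1/2 as the network grows, the conflicts must recede faster than $\log K$. This is necessary even if each destination hears only two interferers.

### 1.2 Relationship to Prior Work

Sun and Jafar [4] gave small networks for which the internal conflict bound is loose, and Liu and Sadeghi [5] strengthened the bound with weighted alignment chains.

The closest asymptotic result is due to Golovnev and Haviv [6]. They construct low-rank matrices with non-zero diagonal on graphs without short odd cycles. Used as channel matrices, these give wired networks of capacity $K^{-\Omega(1/\Delta^2)}$, which is informative for $\Delta$ up to order $\sqrt{\log K}$. We obtain the correct exponent $1/\Delta$ and the correct threshold $\log K$, and cover the whole range of $\Delta$.

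Several ideas in the proofs come from earlier work.

- The inner bound combines local coloring [8] with exponential weights, as used in low-diameter graph decompositions [9].
- The wired construction is modeled on Section 4 of [7], which concerns undirected network coding. There, two orders of interpolation are compared on a high-girth graph built from shears in $SL_2$, in characteristic two. That idea is not ours. We prove the version we need, in every characteristic, and use no statement from [7].
- The wireless outer bound is guided by Hochman's inverse theorem for entropy [10] and Forster's rescaling argument [11].
- Submodularity of the entropy of sums appears in [12]. The torus of Section 3.4 resembles the test configuration for metric cotype [13].

## 2 Problem Statement

We use the model of [1]. Each destination receives a linear combination of the sources it hears, with constant non-zero coefficients in a field $\mathbb F$. The transmitters know only the topology, so a code must be reliable uniformly over all permitted coefficient values. Our outer bounds remain valid if the receivers know all coefficients.

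**Conflict Distance:** For a destination and a message $v$ that it desires, the *interference set* consists of all other messages whose sources it hears. The message $v$ conflicts with each member of this set. Two messages are adjacent in the *alignment graph* if they lie in a common interference set. The *conflict distance* is the least alignment-graph distance between two conflicting messages, and may be infinite.

The inner bound allows multiple groupcast. All our examples are $K$-user interference networks, where source $v$ sends message $v$ to destination $v$, and $I_v$ denotes the interference set.

### 2.1 Wireless Networks

Here $\mathbb F=\mathbb C$, the noise has unit power, the transmit power is $P=\mathrm{SNR}$, and desired gains have magnitude at least 1. Cross gains are unknown and non-zero. Rates are normalized by $\log P$ as $P\to\infty$, so capacity means DoF.

The wireless outer bound of Theorem 3.1 uses cross gains throughout $[P^{-1/2},1]$. These are the interference levels from the noise floor up to the SNR, which one bit of CSIT per link cannot tell apart.

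### 2.2 Wired Networks

Here $\mathbb F$ is any finite field and there is no noise. Rates are normalized by $\log|\mathbb F|$.

In either setting, let $C^*(K,\Delta)$ be the infimum of the symmetric capacity $C_{\rm sym}$ over networks with at most $K$ messages and conflict distance at least $\Delta$.

## 3 Results

The proofs appear in Appendix A.

### 3.1 When can everyone get almost half the cake?

**Theorem 3.1.** *Consider wireless networks as in Section 2.1, or wired networks over a finite field. There is a constant $c>0$, depending only on the characteristic of $\mathbb F$, such that for all $\Delta\ge1$ and $K\ge2\Delta+1$,*
$$\frac12\Big(\frac K\Delta\Big)^{-64/\Delta}\ \le\ C^*(K,\Delta)\ \le\ \frac12\Big(\frac K\Delta\Big)^{-c/\Delta}.$$
*The lower bound is achieved by linear schemes. When $\Delta\ge\ln K$, the upper bound is witnessed by networks with at most two interferers per destination.*

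**Corollary 3.1.** *In the same settings, let $K\to\infty$ with $K\ge2\Delta+1$. Then $C^*(K,\Delta)\to1/2$ if and only if $\Delta/\log K\to\infty$, and $C^*(K,\Delta)\to0$ if and only if $\Delta/\log K\to0$.*

Linear schemes achieve the same rates in topological interference management and in the corresponding index coding problem [1, Theorem 4.2]. Hence the same law governs vector linear index coding over $\mathbb C$ and over every finite field.

Every $K$-message network with finite conflict distance $\Delta$ now satisfies
$$\frac1{4\Delta+2}\ \le\ \frac12-C_{\rm sym}\ \le\ \frac{32\ln(2K)}{\Delta}.$$
The left side is the internal conflict bound. So a shortest-path computation determines the loss from half the cake within a logarithmic factor. By Theorem 3.1, no estimate based on $\Delta$ and $K$ alone can do better in general.

### 3.2 An Interference Alignment Scheme for Every Topology

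Let $B(u,r)$ be the ball of radius $r$ around $u$ in the alignment graph.

**Theorem 3.2.** *Suppose the conflict distance is at least $\Delta\ge5$. Put*
$$s=\Big\lfloor\frac{\Delta-1}4\Big\rfloor,\qquad \rho=\max_u\frac{|B(u,2s+1)|}{|B(u,s)|}.$$
*Over $\mathbb C$ or any finite field, linear schemes achieve symmetric rates arbitrarily close to $\frac12(1+\rho)^{-1/s}$.*

Each message owns a list of precoding vectors and lends them to nearby messages, in numbers that decay with distance. Aligned messages then borrow similar sets of vectors, while conflicting messages borrow disjoint sets.

### 3.3 When distant conflicts are expensive

For block length $N$, let $\Lambda=N\log|\mathbb F|$ in the wired case and $\Lambda=N\log P$ in the wireless case.

**Blocked Network:** A $K$-user network is *$\delta$-blocked* if there is a distribution on its cross gains, with all desired gains equal to 1, such that
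$$\frac1K\sum_v\mathbb E\, I(X_v;Y_v)\le(\delta+o(1))\Lambda$$
for all $N$ and all independent, finitely supported inputs meeting the power constraint. The expectation is over the gains. In the wireless case the cross gains must lie in $[P^{-1/2},1]$, and $o(1)\to0$ as $P\to\infty$, uniformly in $N$ and the inputs. In the wired case there is no $o(1)$ term.

By Fano's inequality, a $\delta$-blocked network has $C_{\rm sym}\le\delta$.

**Theorem 3.3.** *Let $p$ be the characteristic of $\mathbb F$ in the wired case, and let $p=2$ in the wireless case. For every power $Q\ge5$ of $p$ and every $\Delta\ge1$, there is a $(9/Q)$-blocked network with at most $Q^{29\Delta}$ users, at most $Q^{12}$ interferers per destination, and conflict distance at least $\Delta$.*

The two settings need different arguments. In the wireless case, expansion forces most transmitted signals toward one common signal space, which the interference then fills. In the wired case, the topology admits a channel matrix of unusually low rank.

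The next theorem carries these examples to conflict distances beyond $\log K$.

**Theorem 3.4.** *Suppose a $(1/4)$-blocked network has $K_0$ users, at most $D$ interferers per destination, and conflict distance at least $\Delta_0$. For every integer $m\ge1$ there is a network with at most $4DmK_0$ users, at most two interferers per destination, conflict distance at least $m\Delta_0$, and*
$$C_{\rm sym}\le\frac12-\frac1{12Dm}.$$

### 3.4 Index Coding: Sliding in Many Dimensions

Theorem 3.3 exploits the channel, so it does not bound non-linear index codes. The following networks do.

Place $d$ users $(z,1),\dots,(z,d)$ at each point $z\in\mathbb Z_{2\Delta+1}^d$. The interference set of $(z,i)$ consists of all users located in the cube $z+\Delta e_i+\{0,1\}^d$.

**Theorem 3.5.** *This network has $d(2\Delta+1)^d$ users and conflict distance at least $\Delta$. As a wireless network, a wired network over any finite field, or an index coding problem, it has*
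$$C_{\rm sym}=\frac{\Delta}{2\Delta+d}.$$
*The wireless outer bound holds even if all non-zero gains are known to equal 1.*

Take $d=\lfloor\ln K/(2\ln(2\Delta+1))\rfloor$. Then the worst-case index coding capacity tends to 0 when $\Delta=o(\log K/\log\log K)$. By Theorem 3.2, it tends to 1/2 when $\Delta/\log K\to\infty$ and $K\ge 2\Delta+1$.

## 4 Discussion

The half-rate feasibility condition has a robust form, and its scale is $\log K$. Below that scale, a network can have very small capacity although none of its conflicts is nearby. In the worst case, non-linear coding improves on the one-to-one alignment of Theorem 3.2 by at most a constant in the exponent.

Three limitations remain. The two constants in Theorem 3.1 are far apart. The wired networks of Theorem 3.3 depend on the characteristic, and we do not give one topology that is extremal for all fields. Finally, for non-linear index coding, and for wireless cross gains confined to a fixed range, we prove only Theorems 3.2 and 3.5. These leave a factor $\log\log K$ in the threshold and do not determine the decay below it.

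## Appendix A: Proofs

### A.1 Proof of Theorem 3.1

Put $x=K/\Delta>2$.

**Lower bound.** If $\Delta\le16$, then $x^{64/\Delta}\ge x^4\ge8x\ge K/2$, so TDMA suffices.

Otherwise apply Theorem 3.2. The ball $B(u,s)$ is either a whole component or has at least $s+1\ge\Delta/4$ vertices. Hence $1+\rho\le1+4x\le x^4$. Since $s\ge\Delta/16$, the bound follows.

**Upper bound.** Let $Q_0$ be the least power of $p$ that is at least 324. There are three cases.

*Case 1: $K\ge Q_0^{29\Delta}$.* Take the largest power $Q$ of $p$ with $Q^{29\Delta}\le K$. Then $Q\ge324$ and $Q^2\ge pQ>K^{1/(29\Delta)}$. Theorem 3.3 gives
$$C^*\le 9/Q\le\tfrac12Q^{-1/2}\le\tfrac12x^{-1/(116\Delta)}.$$

*Case 2: $K<Q_0^{29\Delta}$ and $x\ge Q_0^{42}$.* Let $\Delta_0$ be the largest integer with $Q_0^{13+29\Delta_0}\le x$. Then $1\le\Delta_0<\Delta$ and $x<Q_0^{71\Delta_0}$.

Apply Theorem 3.3 with $(Q_0,\Delta_0)$, and then Theorem 3.4 with $m=\lceil\Delta/\Delta_0\rceil\le2\Delta/\Delta_0$. The result has conflict distance at least $\Delta$ and at most $8\Delta Q_0^{12+29\Delta_0}\le K$ users. Therefore
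$$C^*\le\frac12\Big(1-\frac{\Delta_0}{12Q_0^{12}\Delta}\Big)\le\frac12x^{-c/\Delta},\qquad c=\frac1{852\,Q_0^{12}\ln Q_0}.$$

*Case 3: $K<Q_0^{29\Delta}$ and $x<Q_0^{42}$.* Theorem 3.5 with $d=1$ gives $C^*\le\frac12e^{-1/(3\Delta)}\le\frac12x^{-c/\Delta}$, with the same $c$.

If $\Delta\ge\ln K$, we are in Case 2 or 3, where each destination has at most two interferers. ∎

### A.2 Proof of Theorem 3.2

Put $\theta=(1+\rho)^{1/s}$ and $\kappa(j)=\max(\theta^{2s+1-j}-1,0)$, with $\kappa(\infty)=0$. For messages $w$ and $c$, define
$$\mu_w(c)=\frac{\kappa(\operatorname{dist}(w,c))}{\sum_{c'}\kappa(\operatorname{dist}(w,c'))}.$$
The distribution $\mu_w$ is supported on $B(w,2s)$. Since $4s<\Delta$, conflicting messages have disjoint supports.

Let $I$ be a non-empty interference set, fix $u\in I$, and put $j_c=\operatorname{dist}(c,I)$. Because $I$ is a clique, each $w\in I$ is at distance $j_c$ or $j_c+1$ from $c$. Put
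$$\sigma^+=\sum_c\kappa(j_c),\qquad \sigma^-=\sum_c\kappa(j_c+1).$$
For $j\le2s$ we have $\kappa(j)=\theta\kappa(j+1)+\theta-1$. Hence
$$\sigma^+\le\theta\sigma^-+(\theta-1)|B(u,2s+1)|.$$
Also $\sigma^-\ge\kappa(s+1)|B(u,s)|=\rho|B(u,s)|\ge|B(u,2s+1)|$. It follows that
$$\sum_c\max_{w\in I}\mu_w(c)\le\frac{\sigma^+}{\sigma^-}\le2\theta-1.\tag{1}$$

Give each $c$ a list of $L$ vectors in dimension $\lceil2\theta L\rceil$, with all $KL$ vectors in general position. Over a small finite field, use a symbol extension to work in an extension field. The channel coefficients still act as scalars.

Message $w$ transmits along the first $\lfloor L\mu_w(c)\rfloor$ vectors of each list, so it uses between $L-K$ and $L$ vectors. By (1), the interference at a destination uses at most $(2\theta-1)L$ vectors, and none of them is a desired vector. The desired and interfering vectors are therefore linearly independent. The rate tends to $1/(2\theta)$ as $L\to\infty$. ∎

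### A.3 Proof of Theorem 3.3: Wireless Networks

**The network.** Put $D=Q^{12}$. By [14], for each $j\ge0$ there is a $D$-regular bipartite graph with $D2^j$ vertices per side whose biadjacency matrix has second singular value at most $2\sqrt{D-1}$. It is obtained from $K_{D,D}$ by repeated 2-lifts.

Choose such a graph with $K_0\in[D^{2\Delta},2D^{2\Delta}]$ vertices per side. The two sides are the messages and the destinations. The neighborhood of a destination is its interference set.

Each vertex has at most $2D^{2\Delta-1}\le K_0/2$ opposite vertices within distance $2\Delta-1$. By Hall's theorem, messages can be perfectly matched to destinations at distance at least $2\Delta+1$. Let each destination desire its matched message. An alignment edge corresponds to a bipartite path of length two, so the conflict distance is at least $\Delta$.

**Notation.** Regard the inputs as vectors in $\mathbb R^n$, where $n=2N$. Scale them so that the noise $Z$ is standard Gaussian and $\mathbb E|X_u|^2\le nP$. Logarithms are natural.

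For a finitely supported $X$ and a positive definite $\Sigma$, put
$$h_X(\Sigma)=h(X+\Sigma^{1/2}Z),\qquad \mathcal I_X(\Sigma)=h_X(\Sigma)-h_0(\Sigma),$$
$$J_X(\Sigma)=\operatorname{Cov}\big(\mathbb E[Z\mid\Sigma^{-1/2}X+Z]\big),\qquad \Gamma_X(\Sigma)=\mathbf I-J_X(\Sigma).$$
Here $J_X$ is the Fisher information matrix of $\Sigma^{-1/2}X+Z$, and $\Gamma_X$ is the error covariance in estimating $Z$. Both lie between $0$ and $\mathbf I$.

The matrix de Bruijn identity (see [15]) states that, along $\Sigma_t=\Sigma^{1/2}(\mathbf I+tH)\Sigma^{1/2}$ with $H$ symmetric,
$$\frac{d}{dt}h_X(\Sigma_t)\Big|_{0}=\frac12\operatorname{tr}(HJ_X(\Sigma)),\qquad \frac{d}{dt}\mathcal I_X(\Sigma_t)\Big|_{0}=-\frac12\operatorname{tr}(H\Gamma_X(\Sigma)).\tag{2}$$

**Lemma A.1.** *Take $\Sigma=\mathbf I$. Let $S$ and $X$ be independent and finitely supported, and let $0<\varepsilon<1$. Then $J_{S+\sqrt\varepsilon X}\preceq J_S$. If their traces differ by $\eta n$, then*
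$$\operatorname{tr}(J_S\Gamma_X)\le n\big(\sqrt{\eta/\varepsilon}+\sqrt\varepsilon\big).$$

*Proof.* Put $\phi=\mathbb E[Z\mid S+Z]$ and $\phi'=\mathbb E[Z\mid S+\sqrt\varepsilon X+Z]$. Since $\phi=\mathbb E[Z\mid S+Z,X]$, the variable $\phi'$ is a conditional expectation of $\phi$. This gives the matrix inequality, and also $\mathbb E|\phi-\phi'|^2=\eta n$.

Write $Z=\sqrt{1-\varepsilon}\,Z_1+\sqrt\varepsilon\, Z_2$ with independent standard Gaussians. Average $\phi$ and $\phi'$ over $(S,Z_1)$ to obtain $\bar\phi$ and $\bar\phi'$. Then $\bar\phi'$ is a function of $X+Z_2$, and Jensen's inequality gives $\mathbb E|\bar\phi-\bar\phi'|^2\le\eta n$.

The function $\mathbb E[\phi\mid Z]$ has mean zero and squared $L^2$ norm at most $n$. Its degree-one Hermite component is $J_SZ$, because $\mathbb E[\phi Z^T]=J_S$. Conditioning on $Z_2$ multiplies the degree-$k$ component by $\varepsilon^{k/2}$. Thus
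$$\bar\phi=\sqrt\varepsilon\,J_SZ_2+r,\qquad \mathbb E|r|^2\le\varepsilon^2n.$$

So $J_SZ_2$ is within $L^2$ distance $\sqrt n(\sqrt{\eta/\varepsilon}+\sqrt\varepsilon)$ of a function of $X+Z_2$. The least possible squared distance is $\operatorname{tr}(J_S\Gamma_XJ_S)$. Finally, Cauchy–Schwarz gives
$$\operatorname{tr}(J_S\Gamma_X)^2\le\operatorname{tr}(J_S\Gamma_XJ_S)\operatorname{tr}\Gamma_X,$$
and $\operatorname{tr}\Gamma_X\le n$. ∎

**The gains.** Put $\varepsilon=D^{-1/2}$ and $T=\ln(\varepsilon P)$, with $P$ large. Give each cross link the gain $\sqrt\varepsilon\,e^{-\tau/2}$, where the $\tau$'s are independent and uniform on $[0,T]$. These gains lie in $[P^{-1/2},1]$. Let $S_v$ be the interference at destination $v$ for given gains.

Fix any $\Sigma$, and define
$$\bar J_v=\mathbb E_\tau J_{S_v}(\Sigma),\qquad \bar\Gamma_u=\frac1T\int_0^T\Gamma_{X_u}(e^\tau\Sigma)\,d\tau.$$
Let $\bar J$ and $\bar\Gamma$ be their averages over $v$ and $u$.

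Add the interferers $u_1,\dots,u_D$ of $v$ one at a time. Let $J_i$ be the matrix $J(\Sigma)$ of the $i$th partial sum, and put $\eta_i=\operatorname{tr}(J_{i-1}-J_i)/n$. Then $\sum_i\eta_i\le1$. After multiplying the signals by $\Sigma^{-1/2}$, Lemma A.1 and concavity give
$$\frac1D\sum_i\operatorname{tr}\big(J_{i-1}\Gamma_{X_{u_i}}(e^{\tau_i}\Sigma)\big)\le n\Big(\frac1{\sqrt{D\varepsilon}}+\sqrt\varepsilon\Big)=2nD^{-1/4}.$$

The matrix $J_{i-1}$ does not depend on $\tau_i$, and $\mathbb E_\tau J_{i-1}\succeq\bar J_v$. Hence the average of $\operatorname{tr}(\bar J_v\bar\Gamma_u)$ over all cross links is at most $2nD^{-1/4}$.

All these matrices have Frobenius norm at most $\sqrt n$. By the singular value bound, the average over cross links differs from $\operatorname{tr}(\bar J\bar\Gamma)$ by at most $2nD^{-1/2}$. Thus, for every $\Sigma$,
$$\operatorname{tr}(\bar J\bar\Gamma)\le4nD^{-1/4}=4nQ^{-3}.\tag{3}$$

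**The common signal space.** For $\Sigma\succeq\mathbf I$, define the non-negative functions
$$A(\Sigma)=\operatorname{avg}_u\frac1T\int_0^T\mathcal I_{X_u}(e^\tau\Sigma)\,d\tau,\qquad B(\Sigma)=\operatorname{avg}_v\mathbb E_\tau\big[h_{S_v}(\Sigma)-h_{S_v}(\mathbf I)\big].$$
Both are continuous, and $B(\Sigma)\ge\frac12\ln\det\Sigma-\text{const}$. So $A+QB$ attains its minimum on $\{\Sigma\succeq\mathbf I\}$. From now on, let $\Sigma$ be a minimizer.

Comparison with $\mathbf I$ gives
$$B(\Sigma)\le\frac{A(\mathbf I)}Q\le\frac n{2Q}\ln(1+P).\tag{4}$$

The direction $H=\bar\Gamma\succeq0$ is feasible. By (2), minimality and (3),
$$\operatorname{tr}\bar\Gamma^2\le Q\operatorname{tr}(\bar J\bar\Gamma)\le4nQ^{-2}.$$
Hence $\operatorname{tr}\bar\Gamma\le2n/Q$. Integrating (2) along $e^\tau\Sigma$ and using the power constraint gives
$$\operatorname{avg}_u\mathcal I_{X_u}(\Sigma)=\frac T2\operatorname{tr}\bar\Gamma+\operatorname{avg}_u\mathcal I_{X_u}(e^T\Sigma)\le\frac{nT}Q+\frac n2\ln(1+1/\varepsilon).\tag{5}$$

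Adding independent noise increases entropy and decreases mutual information. Therefore
$$I(X_v;Y_v)\le h_{X_v+S_v}(\Sigma)-h_{S_v}(\mathbf I)\le\mathcal I_{X_v}(\Sigma)+h_{S_v}(\Sigma)-h_{S_v}(\mathbf I).$$
Average over $v$ and the gains, apply (4) and (5), and divide by $\Lambda=\frac n2\ln P$. The network is $(3/Q)$-blocked. ∎

### A.4 Proof of Theorem 3.3: Wired Networks

Let $E$ be the field of order $Q^2$. Put $\mathcal R=E[t]/(t^{4\Delta})$ and $G=SL_2(\mathcal R)$, so that $|G|\le Q^{24\Delta}$. Define the shears
$$T(z)=\begin{pmatrix}1&z\\0&1\end{pmatrix},\qquad V(z)=\begin{pmatrix}1&0\\tz&1\end{pmatrix}.$$
The additive group of $E$ acts on $\Omega=E\times E\times G$ in two ways:
$$(x,y,g)\mapsto(x+c,\ y,\ gT(c)),\qquad (x,y,g)\mapsto(x,\ y+c,\ gV(c^Q)).$$
Call these *$x$-moves* and *$y$-moves*, and call their orbits *lines*. Each line is parametrized by its moving coordinate.

**Lemma A.2.** *For all $x_0,y_0\in E$ and $\psi:G\to E$, there is a function $\Phi:\Omega\to E$ with $\Phi(x_0,y_0,g)=\psi(g)$ whose restriction to every line is a polynomial of degree at most $2Q$.*

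*Proof.* Represent $\psi$ by a polynomial over $E$, of total degree $\nu$, in the $t$-coefficients of the four matrix entries. Choose $e\ge1$ with $q=Q^{2e}>Q\nu$.

For variables $\xi,\eta$, put $\xi_j=\xi^{Q^{2j}}$ and $\eta_j=\eta^{Q^{2j+1}}$ for $0\le j\le e$, and put $\xi_{e+1}=0$. In all products below, $j$ decreases from left to right. Define
$$\gamma(\xi,\eta)=V(\eta_e)T(\xi_e)\prod_{j=e-1}^{0}V(\eta_j-\eta_{j+1})\,T(\xi_j-\xi_{j+1}).$$
Then $\gamma(0,0)$ is the identity. Translating $\xi$ or $\eta$ by $c\in E$ leaves each difference in the product unchanged. Since $\eta^q$ divides $\eta_e$,
$$\gamma(\xi+c,\eta)\equiv T(c)\gamma(\xi,\eta)\pmod{\eta^q},\qquad \gamma(\xi,\eta+c)=V(c^Q)\gamma(\xi,\eta).\tag{6}$$

The product can be regrouped in two ways:
$$\gamma=V(\eta_e)\Big(\prod_{j=e}^{1}\big[T(\xi_j)V(\eta_{j-1}-\eta_j)T(-\xi_j)\big]\Big)T(\xi),$$
$$\gamma=\Big(\prod_{j=e}^{1}\big[V(\eta_j)T(\xi_j-\xi_{j+1})V(-\eta_j)\big]\Big)V(\eta^Q)\,T(\xi-\xi_1).$$

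In the first form, each bracket minus the identity is divisible by $\eta^{Q^{2j-1}}$ and has $\xi$-degree at most $2Q^{2j}$. So every monomial $\xi^i\eta^l$ in an entry of $\gamma$ satisfies $i\le2Ql+1$.

In the second form, each bracket minus the identity is divisible by $\xi^{Q^{2j}}$ and has $\eta$-degree at most $2Q^{2j+1}$. So also $l\le2Qi+Q$.

Consequently, for each $g\in G$, every monomial of $\psi(g\gamma)\in E[\xi,\eta]$ satisfies
$$i\le2Ql+\nu,\qquad l\le2Qi+Q\nu.\tag{7}$$

We now extract a coefficient, as in the Cartier operator. Let $\Phi(x,y,g)$ be the coefficient of $\xi^{q-1}\eta^{q-1}$ in
$$F(\xi,\eta)=(x-x_0+\xi)^{q-1}(y-y_0+\eta)^{q-1}\,\psi(g\gamma(\xi,\eta)).$$
At $(x_0,y_0,g)$, this coefficient is $\psi(g)$.

Fix $(x,y,g)$, and let $f(\xi)=\sum_k f_k\xi^k$ be the coefficient of $\eta^{q-1}$ in $F$. By (7),
$$\deg f\le(2Q+1)(q-1)+Q\nu.$$
By (6), the value of $\Phi$ after an $x$-move by $c$ is the coefficient of $\xi^{q-1}$ in $f(\xi+c)$. For $0\le i<q$ we have $(\xi+c)^{jq+i}=(\xi^q+c)^j(\xi+c)^i$. That value is therefore
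$$\sum_jf_{jq+q-1}\,c^j.$$
Since $q>Q\nu$, only $j\le2Q$ can occur. The same argument with $\xi$ and $\eta$ exchanged handles $y$-moves. ∎

**A low-rank matrix.** Put $a=\lfloor Q^2/2\rfloor>2Q$, and choose disjoint sets $A,B\subset E$ of size $a$. Let $\mathcal B=A\times A\times G$. Let $\mathcal C$ be the space of functions on $\Omega$ of degree less than $a$ on every line.

Choose $A'\subset A$ of size $a-2Q$. Multiply the functions of Lemma A.2 by the Lagrange polynomials of $A'$ in $x$ and in $y$, and add. This extends any function on $A'\times A'\times G$ to a member of $\mathcal C$. Hence
$$\dim\mathcal C|_{\mathcal B}\ge(a-2Q)^2|G|.\tag{8}$$

A *tour* is a sequence of four moves whose $(x,y)$ coordinates follow
$$A\times A\to A\times B\to B\times B\to B\times A\to A\times A.$$
For $f\in\mathcal C$, any $a$ values on a line determine the others linearly. Interpolating four times gives
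$$f(z)=\sum_{z'\in\mathcal B}S(z,z')f(z')\qquad(z\in\mathcal B).$$
The matrix $S$ does not depend on $f$, and $S(z,z')\ne0$ only if a tour leads from $z$ to $z'$. Each row has at most $a^4$ non-zero entries. By (8), the matrix $M=\mathbf I-S$ satisfies
$$\frac{\operatorname{rank}M}{|\mathcal B|}\le1-\Big(1-\frac{2Q}a\Big)^2\le\frac{4Q}a\le\frac9Q.\tag{9}$$

**No short odd cycle of tours.** We claim that no closed walk consists of an odd number, at most $2\Delta-1$, of forward and backward tours.

Give an $x$-move from $(x,y)$ to $(x',y)$ the weight $1_A(y)\,(1_A(x')-1_A(x))$, and give each $y$-move weight zero. A forward tour has weight $1$ and a backward tour has weight $-1$. So such a walk would have non-zero total weight.

Merging consecutive moves of the same type and deleting moves by zero preserves the total weight. What remains is therefore a non-empty alternating product of non-trivial shears that equals the identity in $G$. It has at most $4\Delta-2$ factors $V$, so it also equals the identity over $E[t]$.

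Cyclic reduction conjugates this product to a single non-trivial shear, or to $\prod_{i=1}^kT(c_i)V(c_i')$ with $k\ge1$ and all $c_ic_i'\ne0$. In the latter case the upper-left entry has leading term $t^k\prod_ic_ic_i'$. Neither is the identity, which proves the claim.

In particular, $S$ has zero diagonal, so $M$ has unit diagonal.

**The network.** Let $k=[E:\mathbb F_p]\le Q$. Replace each entry of $M$ by its $k\times k$ multiplication matrix over $\mathbb F_p$. The resulting matrix $\widetilde M$ has identity diagonal blocks and the same relative rank as $M$. Use its support as the topology. There are $ka^2|G|\le Q^{29\Delta}$ users, with at most $ka^4\le Q^{12}$ interferers each.

Project each user to its block in $\mathcal B$. A conflict gives one tour. An alignment edge gives one backward and one forward tour. An internal conflict at distance $j$ thus gives a closed walk of $2j+1$ tours, so $j\ge\Delta$.

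Finally, $\widetilde M$ is a permitted channel matrix over any field of characteristic $p$. For this channel and independent inputs,
$$\sum_vI(X_v;Y_v)\le I(X;Y)\le H(Y)\le\Lambda\operatorname{rank}\widetilde M.$$
By (9), the network is $(9/Q)$-blocked. ∎

### A.5 Proof of Theorem 3.4

Keep the original messages and remove all cross links. For each original user $v$, do the following.

1. Add a hub message $w_v$, and make it the only interferer of $v$.
2. Join $w_v$ to each member of the original set $I_v$ by a path of $m$ edges whose internal vertices are new messages. The destinations of the hub and of these messages have no interferers. Call the resulting tree $\mathcal T_v$.
3. For each tree edge, add a user whose interferers are the two endpoints of that edge, and whose source interferes nowhere.

There are at most $4DmK_0$ users, each with at most two interferers. The alignment edges are exactly the tree edges. Users added in step 3 are isolated in the alignment graph, so only the pairs $v,w_v$ can be internal conflicts. A path between such a pair must cross at least $\Delta_0$ other hubs. The conflict distance is therefore at least $m\Delta_0$.

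Let $R\le1/2$ be an achievable symmetric rate. We omit terms that vanish as $N\to\infty$ and then $P\to\infty$.

Fix $v$ and gains $(h_u)_{u\in I_v}$ from the blocking distribution. Set $h_u=1$ for all other messages. With $Z=0$ in the wired case, define
$$g(U)=\frac1\Lambda I\Big(X_U;\ \sum_{u\in U}h_uX_u+Z\Big).$$
For $w\notin U$,
$$g(U\cup\{w\})-g(U)=\frac1\Lambda I\Big(X_w;\ h_wX_w+\sum_{u\in U}h_uX_u+Z\Big).$$
This is non-negative and, by data processing, decreases as $U$ grows. Thus $g$ is monotone and submodular.

Root $\mathcal T_v$ at $w_v$, and consider an edge from a parent $w$ to a child $w'$. The parent has gain 1, so its own destination gives $g(\{w\})\ge R$. The user attached to the edge must decode under the cross gains $h_w,h_{w'}$, which gives $g(\{w,w'\})\le1-R$. Summing over the tree,
$$g(\mathcal T_v)\le g(\{w_v\})+Dm(1-2R).$$

Destination $v$ gives $g(\{v,w_v\})\ge g(\{w_v\})+R$. Hence
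$$g(I_v\cup\{v\})-g(I_v)\ \ge\ g(\mathcal T_v\cup\{v\})-g(\mathcal T_v)\ \ge\ R-Dm(1-2R).$$

The left side is $I(X_v;Y_v)/\Lambda$ in the original network. Averaging over $v$ and the gains gives $R-Dm(1-2R)\le1/4$. Therefore
$$\frac12-R\ge\frac1{4+8Dm}\ge\frac1{12Dm}.\qquad\blacksquare$$

### A.6 Proof of Theorem 3.5

Aligned users differ by at most 1 in each coordinate. Conflicting users are at cyclic distance $\Delta$ in some coordinate. So the conflict distance is at least $\Delta$.

**Outer bound.** Index coding capacity bounds the wired capacity and the wireless DoF, already when all non-zero gains equal 1 [1, Theorem 4.1 and its proof]. It therefore suffices to consider an index code of symmetric rate $R$ with an $N$-bit broadcast $X$. We omit Fano terms.

Put $g(U)=H(X\mid W_{U^c})/N$. This function is monotone, submodular and at most 1 (see [2, 5]). Decoding gives $g(I_v\cup\{v\})-g(I_v)\ge R$, and hence $g(\{v\})\ge R$.

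Identify a set of locations with the set of all users located there. Let $f(k)$ be the average of $g$ over the faces $z+\{0,1\}^J$, where $J$ is a set of $k$ coordinates. Then $f(0)\ge R$. Every full cube is an interference set, so $f(d)\le1-R$.

For $k<d$, choose $z$, $i$, and a $k$-set $J$ not containing $i$, uniformly at random. Put $F_j=z+je_i+\{0,1\}^J$. The face $F_\Delta$ lies in the interference set of $(z,i)$, and $F_0$ contains that user. Submodularity gives
$$R\le\sum_{j=1}^\Delta\big[g(F_j\cup F_{j-1})-g(F_j)\big].$$
Taking expectations yields $R\le\Delta(f(k+1)-f(k))$. Summing over $k=0,\dots,d-1$ gives $dR\le\Delta(1-2R)$, as required.

**Achievability.** Use a symbol extension if necessary, so that the field is large. Choose distinct elements $\alpha_{j,l}$ for $1\le j\le d$ and $l\in\mathbb Z_{2\Delta+1}$. Let $\mathcal P_k$ be the space of polynomials in $\xi$ of degree less than $k$, and define
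$$f_z=\prod_j\prod_{l=0}^{\Delta}(\xi-\alpha_{j,z_j+l}),\qquad b_y=\prod_j\prod_{l=1}^{\Delta}(\xi-\alpha_{j,y_j+l}).$$
Users at $z$ use the signal space $f_z\mathcal P_\Delta$. All the signal spaces in a cube $y+\{0,1\}^d$ lie in $b_y\mathcal P_{\Delta+d}$.

For $y=z+\Delta e_i$, the polynomial $b_y$ has $\Delta$ roots that are not roots of $f_z$. Hence
$$f_z\mathcal P_\Delta\cap b_y\mathcal P_{\Delta+d}=\{0\}.$$
The sum of these two spaces has dimension $2\Delta+d$. A generic linear map into $2\Delta+d$ dimensions is injective on each of the finitely many such sums. The images of the signal spaces give a linear scheme of rate $\Delta/(2\Delta+d)$. ∎
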